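# Rigidity of Recalibration in Heston, Bates and Banded One-Factor Models via Spectral Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a time-homogeneous option pricing model can be recalibrated in a market that admits an equivalent martingale measure. We treat the Heston model and the nonparametric class of smooth one-factor models whose variance is reflected in a compact band, under a monotonicity condition that holds for every constant correlation in $(-1,1)$. Both may carry independent return jumps with all exponential moments, which covers the Bates model. If such models, with coefficients obeying fixed bounds, fit an open window of strikes and maturities exactly at two dates, then they are almost surely the same model. Nothing is assumed about the historical dynamics or about how the coefficients move. The main step is an inverse spectral theorem. In the banded class, the long-run growth rate of the moments of the stock, a single function of one variable, determines all the coefficients. For Bates models with parameters in a compact set, we obtain finite portfolios that profit from recalibration at arbitrarily small cost. Some restriction on the class is necessary: a normal inverse Gaussian market can turn into a Heston market without arbitrage.

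*Keywords:* Calibration; Option Pricing; Stochastic Volatility; Arbitrage; Inverse Spectral Problem.

## 1. Introduction

A pricing model is fitted to option quotes on the understanding that its coefficients will not change, and it is fitted again the next day. Amzal, Ebguy and Roland [2] sought more stable estimates by calibrating the historical and risk-neutral measures together, on a time series of stock and option prices. When they repeated the estimation month by month, the results still moved. They read this as evidence of time-varying risk premiums and proposed to study models with moving parameters [2, Section 6.4]. This raises a prior question: can the risk-neutral coefficients move at all in a market free of arbitrage?

Partial answers are known. Björk and Christensen [6] and Filipović [10] studied the question for parametric forward rate curves. Buehler [7] used variance swaps to show that the speed of mean reversion of Heston-type models must stay fixed. These works let finitely many parameters follow an Itô process and compare drifts. That method does not apply to parameters reset at discrete dates, where the old prices need only be an average of the possible new ones. Richter and Teichmann [21] and Gambara and Teichmann [13] do obtain moving parameters, but they leave the time-homogeneous class by adding a time-dependent extension.

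We pose the problem with no dynamics for the parameters. Interest rates are zero, and $\mathsf C_{m,v}(s,K,\tau)$ is the call price in model $m$ with spot $s$, spot variance $v$, strike $K$ and time to maturity $\tau$.

**Definition 1.1. (Recalibration problem)** Fix a set $\Gamma$ of time-homogeneous models, dates $t_0<\dots<t_n$, and a nonempty open window $\mathcal W\subset(0,\infty)\times(t_n,\infty)$. On a filtered space with historical measure $\mathbb P$, let the stock price $S_{t_i}>0$, the model $m_i\in\Gamma$ and its spot variance $V_i$ be adapted. Suppose that each call $(K,T)\in\mathcal W$ trades at date $t_i$ for
$$\mathsf C_{m_i,V_i}(S_{t_i},K,T-t_i).$$
The sequence $(m_i)$ is *consistent* if the stock and these calls are martingales along the dates under some $\mathbb Q\sim\mathbb P$. Can a consistent sequence be nonconstant?

We show that it cannot for two classes, provided the coefficients obey fixed bounds (Theorem 4.2). The first is the Heston class. The second consists of smooth one-factor models with variance reflected in a compact band, in which the part of the variance uncorrelated with the factor increases with the variance. Independent return jumps with all exponential moments are allowed in both. In particular, the result covers the SV and SVJ models estimated in [2].

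The proof first shows that recalibration conserves the growth rate $h(u)=\lim_{\tau\to\infty}\tau^{-1}\log\mathbb E[S_\tau^u]$. This is one function, while a banded model has three unknown functions and a Lévy measure. Nevertheless, $h$ determines them all (Theorem 4.1). For Heston models $h$ leaves one parameter free, and a separate argument fixes it.

Section 2 introduces the models, and Section 3 proves the conservation of $h$. Section 4 contains the two main theorems. Section 5 gives the trading consequence for Bates models and an example of consistent recalibration outside our classes. Section 6 concludes.

## 2. One-factor pricing models with jumps

### 2.1. Models specification

Under a pricing model,
$$\frac{dS_t}{S_{t-}}=\sqrt{V_t}\,dW_t+\int(e^x-1)\big(N(dt,dx)-\nu(dx)dt\big),\qquad dV_t=\mu(V_t)dt+\xi(V_t)dZ_t.$$
Here $W,Z$ are Brownian motions with $d\langle W,Z\rangle_t=\rho(V_t)dt$, and $N$ is an independent Poisson measure. Its Lévy measure $\nu$ may vanish, and satisfies $\int_{|x|>1}e^{a|x|}\nu(dx)<\infty$ for all $a$. Thus
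$$\Psi(u)=\int\big(e^{ux}-1-u(e^x-1)\big)\nu(dx)$$
is entire, vanishes at $0$ and $1$, and is nonpositive on $[0,1]$.

**Definition 2.1. (The two classes)**

- In the *Heston class* $\mathcal H$, $\mu(v)=\kappa(\theta-v)$, $\xi(v)=\kappa\eta\sqrt v$ and $\rho$ is constant, with $\kappa,\theta,\eta>0$ and $|\rho|<1$. Gaussian jumps give the Bates model [4].
- In the *banded class* $\mathcal B$, $V$ is instantaneously reflected at the ends of an interval $[\underline v,\bar v]$, with $0<\underline v<\bar v<\infty$. On this interval $\mu,\xi,\rho$ are $C^\infty$ and
$$\xi>0,\qquad|\rho|<1,\qquad\frac{d}{dv}\big[v(1-\rho(v)^2)\big]>0. \tag{2.1}$$

The band is part of the model. The correlation may change sign, and no analyticity is required. Any smooth nondegenerate one-factor model with constant correlation in $(-1,1)$ belongs to $\mathcal B$ once it is confined to a band. Models carry the standard Borel structure of their coefficients.

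### 2.2. Moment functions

Put
$$M_{m,v}(\tau,u)=\mathbb E^m[(S_\tau/S_0)^u\mid V_0=v],\qquad h_m(u)=\lim_{\tau\to\infty}\tau^{-1}\log M_{m,v}(\tau,u).$$

For $m\in\mathcal H$ and $0<u<1$, let
$$\Pi(u)=(1-\rho\eta u)^2+\eta^2u(1-u),\qquad \psi_\pm=\frac{1-\rho\eta u\pm\sqrt{\Pi}}{\kappa\eta^2},$$
so that $\psi_-<0<\psi_+$. Set $d=\kappa\sqrt\Pi$, $r=-\psi_-/\psi_+$ and $\alpha=2\theta/(\kappa\eta^2)$. Heston's formula [16] reads
$$M_{m,v}(\tau,u)=e^{\tau h_m(u)}\Big(1-\frac{\psi(\tau)}{\psi_+}\Big)^{\alpha}e^{v\psi(\tau)},\qquad\psi(\tau)=\psi_-\frac{1-e^{-d\tau}}{1+re^{-d\tau}}, \tag{2.2}$$
$$h_m(u)=\kappa\theta\psi_-+\Psi(u)=\frac{\theta}{\eta^2}\Big(1-\rho\eta u-\sqrt{\Pi(u)}\Big)+\Psi(u). \tag{2.3}$$
The quadratic $\Pi$ has simple roots $u_-<0<u_+$. Expression (2.3) is analytic between them and singular at both. It does not involve $\kappa$.

For $m\in\mathcal B$, use the coordinate $y=\int_{\underline v}^v ds/\xi(s)\in[0,L]$. The factor then has unit diffusion coefficient and drift $b=\mu/\xi-\frac12\,d\xi/dv$. Write $\sigma^2(y)$ for the variance, and set
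$$\beta=\rho\sigma,\qquad w=\sigma^2-\beta^2,\qquad a_u=b+u\beta.$$
The functions $w$, $w'$ and $(\sigma^2)'$ are positive, and $(L,b,\beta,w,\nu)$ determines $m$. The Girsanov and Feynman–Kac theorems give, for real $u$,
$$M_{m,v}(\tau,u)=e^{\tau\Psi(u)}(e^{\tau\mathcal A_u}1)(y),\qquad \mathcal A_uf=\tfrac12f''+a_uf'+\tfrac12(u^2-u)\sigma^2f,$$
with Neumann boundary conditions.

The substitution $g=f\exp\int_0^ya_u$ turns $\mathcal A_uf=-\frac12\Lambda f$ into
$$-g''+qg=\Lambda g,\qquad g'=a_ug\ \text{ at } 0 \text{ and } L, \tag{2.4}$$
where
$$q=q_0+uq_1-u^2w,\qquad q_0=b'+b^2,\qquad q_1=\beta'+2b\beta+\beta^2+w. \tag{2.5}$$
The quadratic form of (2.4) on $H^1(0,L)$ is
$$\int_0^L\big[(g'-a_ug)^2-(u^2-u)\sigma^2g^2\big]dy. \tag{2.6}$$
The eigenvalues $\Lambda_0(u)<\Lambda_1(u)<\cdots$ are simple and real-analytic in $u\in\mathbb R$. The $n$-th eigenfunction has $n$ zeros. Comparing the constant $1$ with multiples of the positive eigenfunction of $\mathcal A_u$ gives
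$$h_m(u)=\Psi(u)-\tfrac12\Lambda_0(u),\qquad u\in\mathbb R. \tag{2.7}$$

### 2.3. Uniform estimates

The following assumption plays the part of the compact parameter set in [2].

**Assumption 2.1. (A)** The set $\Gamma\subset\mathcal H\cup\mathcal B$ admits a constant $C_0$ such that:

- on $\Gamma\cap\mathcal H$, we have $\kappa,\theta,\eta\in[1/C_0,C_0]$ and $1-\rho^2\ge1/C_0$;
- on $\Gamma\cap\mathcal B$, we have $\bar v,|\mu|,|d\xi/dv|\le C_0$, $\xi\ge1/C_0$ and $v(1-\rho^2)\ge1/C_0$.

No uniform bound is placed on the Lévy measures or on the Heston spot variance. Below, $C$ denotes a constant that may change from line to line.

**Lemma 2.1.** *Under (A) there are $u_0\in(0,\frac12)$ and $C$ such that, for all $m\in\Gamma$, all spot variances $v$ and $0<u\le u_0$:*

(a) *$e^{-Cu(1+v)}\le e^{-\tau h_m(u)}M_{m,v}(\tau,u)\le e^{Cu}$ for all $\tau\ge0$;*

(b) *$M_{m,v}(\cdot,u)$ extends holomorphically to $\operatorname{Re}\tau>0$, where it is bounded by $C$.*

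*Moreover, for each $\tau>0$ there is $C_\tau$, independent of $m$ and $v$, such that*

(c) *$|M_{m,v}(\tau,\frac12+ix)|\le C_\tau e^{-|x|/C_\tau}$ for real $x$.*

**Proof.** In $\mathcal H$, for small $u$ we have $|\psi_-|\le Cu$, $\psi_+\ge1/C$ and $r\le\frac12$. Since $\psi_-\le\psi(\tau)\le0$, (2.2) gives (a). For $\operatorname{Re}\tau>0$ we have $\operatorname{Re}\psi(\tau)\le0$ and $|\psi(\tau)|\le4|\psi_-|$. As $h_m(u)\le0$, this gives (b).

In $\mathcal B$, (A) bounds $L$ and $b$. Let $f>0$ be the principal eigenfunction of $\mathcal A_u$, with $\max f=1$. By (2.6), $0\le\Lambda_0(u)\le u\bar v$. Integrating
$$\big(e^{2\int a_u}f'\big)'=e^{2\int a_u}\big(u(1-u)\sigma^2-\Lambda_0\big)f$$
yields $1-Cu\le f\le1$. Positivity of the semigroup gives (a).

The operator $\mathcal A_u$ is self-adjoint and nonpositive in $L^2(e^{2\int a_u}dy)$. So $e^{\tau\mathcal A_u}$ is holomorphic and contractive on its form domain, and $\|e^{\tau\mathcal A_u}1\|_{H^1}^2\le CL$ for $\operatorname{Re}\tau>0$. The inequality $\|\varphi\|_\infty^2\le2L^{-1}\|\varphi\|_2^2+2L\|\varphi'\|_2^2$ gives (b).

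Given $Z$ and the jumps, $\log S_\tau$ is Gaussian with variance $I=\int_0^\tau(1-\rho^2)V_t\,dt$. Conditioning and the Cauchy–Schwarz inequality give
$$|M_{m,v}(\tau,\tfrac12+ix)|^2\le\mathbb E^m e^{-x^2I}.$$
In $\mathcal B$ we have $I\ge\tau/C_0$. In $\mathcal H$ the Cox–Ingersoll–Ross bond formula bounds the right side by $(2e^{(\kappa-\omega)\tau/2})^\alpha$, where $\omega=\kappa\sqrt{1+2\eta^2(1-\rho^2)x^2}$. This proves (c). ∎

## 3. A conservation law for recalibration

### 3.1. From a window of quotes to all moments

Assume (A) throughout this section. Let
$$\mathsf U_{m,v}(s,K,\tau)=s-\mathsf C_{m,v}(s,K,\tau)=\mathbb E^m\min(S_\tau,K)$$
be the price of a covered call. Fix $m\in\Gamma$, a spot variance $v$ and $\delta>0$. We study random triples $(R,\tilde m,\tilde V)$, with $R\ge0$, $\mathbb ER\le1$ and $\tilde m\in\Gamma$, such that
$$\mathsf U_{m,v}(1,K,\delta+\tau)=\mathbb E\big[\mathsf U_{\tilde m,\tilde V}(R,K,\tau)\big] \tag{3.1}$$
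for all $(K,\tau)$ in a nonempty open rectangle of $(0,\infty)^2$. This is one step of Definition 1.1, with $R$ the return between the two dates.

**Lemma 3.1.** *If (3.1) holds, then $R>0$ almost surely and, in $(0,\infty]$,*
$$M_{m,v}(\delta+\tau,u)=\mathbb E\big[R^uM_{\tilde m,\tilde V}(\tau,u)\big]\qquad\text{for all }\tau>0,\ u\in\mathbb R. \tag{3.2}$$

**Proof.** Fix $\tau$ in the rectangle. We use the representation of Lewis [19],
$$\min(s,K)=\frac{\sqrt{sK}}{2\pi}\int_{\mathbb R}\frac{(s/K)^{ix}}{x^2+1/4}\,dx.$$
By Lemma 2.1(c), both sides of (3.1) are real-analytic in $\log K\in\mathbb R$. Hence they agree for all $K>0$.

So $S_{\delta+\tau}$ under $m$, started at $1$, has the law of $R\tilde S_\tau$, where $\tilde S$ conditionally follows $\tilde m$ from $(1,\tilde V)$. This gives $R>0$, and (3.2) for these $\tau$.

For $0<u\le u_0$, Lemma 2.1(b) extends (3.2) to all $\tau>0$. A Mellin transform on an interval determines the law. Thus the two laws agree for every $\tau>0$, and so do all their moments. ∎

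### 3.2. The growth rate is conserved

The inequality $h_{\tilde m}\le h_m$ below is the principle that long rates cannot fall [9], which Rogers and Tehranchi [22] carried over to implied volatility. Analyticity at $u=0$ turns it into an equality.

**Proposition 3.1.** *If (3.1) holds, then almost surely $h_{\tilde m}=h_m$ near $u=0$.*

**Proof.** Fix $0<u\le u_0$ and put $H(u)=h_{\tilde m}(u)-h_m(u)$. Lemma 2.1(a) and (3.2) give, for every $\tau>0$,
$$\mathbb E\big[R^ue^{-Cu(1+\tilde V)}e^{\tau H(u)}\big]\le e^{\delta h_m(u)+Cu},\qquad \mathbb E\big[R^ue^{\tau H(u)}\big]\ge e^{\delta h_m(u)-Cu(2+v)}.$$
Let $\tau\to\infty$. The first inequality and Fatou's lemma give $H(u)\le0$ almost surely. The second and dominated convergence then give
$$\mathbb E\big[R^u1_{\{H(u)=0\}}\big]\ge e^{\delta h_m(u)-Cu(2+v)}.$$

Take $u=1/j$ and let $j\to\infty$. The right side tends to $1$. The function $H$ is analytic at $0$, so $H(1/j)\neq0$ for large $j$ unless $H$ vanishes near $0$. Since $R^u\le1+R$, the left side tends to the probability that $H$ vanishes near $0$. ∎

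## 4. Uniqueness issues

### 4.1. Overview of existing uniqueness theorems

Aït-Sahalia, Li and Li [1] recover the coefficients of a one-factor model from a time series of short-dated smiles. Kow and Kow [18] prove uniqueness of the diffusion coefficient of the variance from option prices, with known drift and zero correlation. Our only datum is $h_m$, the function that governs the large-maturity smile [11].

In spectral terms, we know a ground state energy as a function of a coupling constant. Hall [14] and Hall and Lucha [15] study this inverse problem for $-\Delta+vf$, with one unknown potential $f$, and obtain uniqueness for special classes of shapes. Problem (2.4) has three unknown potentials, an unknown interval and unknown boundary conditions. In addition, (2.7) contains an unknown entire function.

Two classical ideas guide the proof. Continuation in a coupling constant links different eigenvalues, as Bender and Wu [5] discovered. Semiclassical quantization rules carry information about the potential; see [8]. We do not need all eigenvalues to be linked. We show that two models with the same $h$ share infinitely many, and that any infinite set suffices.

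### 4.2. The spectral formalism

In Sections 4.2 and 4.3 all models belong to $\mathcal B$, and constants may depend on them.

**Lemma 4.1.** *There is $C_1$ with the following property. For $\varrho\ge1$ and every integer $N\ge C_1\varrho^2$, the coefficients of*
$$P_N(\Lambda,u)=\prod_{n=0}^N(\Lambda-\Lambda_n(u))$$
*extend holomorphically to $|u|<\varrho$, and its roots there have modulus at most $CN^2$. Also $\Lambda_n(u)\to\infty$ as $n\to\infty$, locally uniformly in real $u$.*

**Proof.** Let $g$ solve the equation in (2.4) with $g(0)=1$ and $g'(0)=a_u(0)$. The function $D(\Lambda,u)=g'(L)-a_u(L)g(L)$ is entire. For real $u$, its zeros are the $\Lambda_n(u)$, and they are simple.

Write $\Lambda=\omega^2$. For $|u|\le\varrho$ we have $|q|+|a_u|\le C\varrho^2$. Variation of constants and Gronwall's lemma give, for $|\omega|\ge\varrho^2$,
$$D=-\omega\sin\omega L+O\big(\varrho^2e^{L|\operatorname{Im}\omega|}\big).$$
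On the circle $|\omega|=\pi(N+\frac12)/L$ we have $|\sin\omega L|\ge e^{L|\operatorname{Im}\omega|}/C$.

By Rouché's theorem, if $C_1$ is large, $D(\cdot,u)$ has exactly $N+1$ zeros in $|\Lambda|<\pi^2(N+\frac12)^2/L^2$ and none on the boundary. Their power sums are contour integrals, hence holomorphic in $u$. For real $u$ these zeros are the first $N+1$ eigenvalues, because $\Lambda_0(u)\ge-C\varrho^2$ by (2.6). All the assertions follow. ∎

Put $\Delta_n(u)=\Lambda_n(u)+(u^2-u)\bar v$.

**Lemma 4.2.** *As $|u|\to\infty$ along the real line, $\Delta_0(u)\to+\infty$. In at least one of the two directions, $\Delta_0(u)=O(|u|^{3/2})$.*

**Proof.** By (2.6), $\Delta_0(u)$ is the minimum over $\|g\|_2=1$ of
$$\int_0^L\big[(g'-a_ug)^2+(u^2-u)(\bar v-\sigma^2)g^2\big]dy,$$
and $\bar v-\sigma^2(y)$ is comparable to $L-y$.

Suppose that $\Delta_0$ stays bounded along a sequence $|u|\to\infty$. The minimizers then satisfy $\|g'\|_2\le C|u|$, hence $\sup g^2\le C|u|$. They also satisfy $\int(L-y)g^2\le Cu^{-2}$. Splitting $\int g^2$ at $L-|u|^{-3/2}$ gives $1\le C|u|^{-1/2}$, a contradiction.

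Now choose the sign of $u$ so that $u\beta(L)\ge0$. Take $g=e^{-t(L-y)}$ with $t=u\beta(L)+|u|^{1/2}\ge|u|^{1/2}$. Then
$$|g'-a_ug|\le C\big(|u|^{1/2}+|u|(L-y)\big)g.$$
After normalization this gives $\Delta_0(u)\le C(|u|+u^2/t^2+u^2/t)\le C|u|^{3/2}$. ∎

A tilde marks objects attached to a second model $\tilde m$.

**Proposition 4.1.** *If $h_m=h_{\tilde m}$ on $\mathbb R$, then $\nu=\tilde\nu$. Moreover, there are an infinite set $A\subset\mathbb N$ and an injection $n\mapsto\tilde n$ on $A$ such that $\Lambda_n=\tilde\Lambda_{\tilde n}$ on $\mathbb R$.*

**Proof.** Put $J=2(\Psi-\tilde\Psi)$. Let $A$ be the set of $n$ for which $\Lambda_n\equiv\tilde\Lambda_{\tilde n}+J$ for some $\tilde n$. By (2.7), $0\in A$. Suppose that $A$ is finite.

Take $\varrho$ large and $N$ of order $\varrho^2$, such that Lemma 4.1 applies to both models and $N\ge n,\tilde n$ for all $n\in A$. Let $G$ be the monic greatest common divisor of
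$$P_N(\Lambda,u)\qquad\text{and}\qquad\tilde P_N(\Lambda-J(u),u),$$
viewed as polynomials in $\Lambda$ over the field of meromorphic functions on $|u|<\varrho$. Divisibility and Bézout's identity show that, off a discrete set of $u$, the polynomial $G(\cdot,u)$ divides $P_N(\cdot,u)$ and vanishes exactly at the common roots.

Two distinct real-analytic functions agree on at most a countable set. So, for real $u$ off a countable set,
$$G(\Lambda,u)=\prod_{n\in A}(\Lambda-\Lambda_n(u)). \tag{4.1}$$
The roots of $G$ are $O(\varrho^4)$. Its coefficients are therefore $O(\varrho^{4|A|})$ and have no poles. As $\varrho$ is arbitrary, the coefficients in (4.1) extend to entire functions of polynomial growth. They are polynomials in $u$.

It follows that $\sum_{n\in A}1/\Delta_n(u)$ is a rational function. By Lemma 4.2 it is positive for large $u$ of either sign, so it is asymptotic to a positive multiple of $u^{-p}$ with $p$ an even integer. It lies between $1/\Delta_0$ and $|A|/\Delta_0$, so $\Delta_0$ is comparable to $|u|^p$. Lemma 4.2 gives $0<p\le3/2$, which is impossible. Hence $A$ is infinite.

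For fixed real $u$, the classical eigenvalue asymptotics [12, Section 1.1] are
$$\Lambda_n(u)=\frac{\pi^2n^2}{L^2}+\frac2L\big(a_u(0)-a_u(L)\big)+\frac1L\int_0^Lq\,dy+o(1).$$
Let $n\to\infty$ through $A$ in the identity
$$J(u)=[\Lambda_n(u)-\Lambda_n(0)]-[\tilde\Lambda_{\tilde n}(u)-\tilde\Lambda_{\tilde n}(0)].$$
We find that $J$ is a polynomial of degree at most two. Four differentiations give $\int x^4e^{ux}\nu(dx)=\int x^4e^{ux}\tilde\nu(dx)$ for all $u$. Thus $\nu=\tilde\nu$ and $J=0$. ∎

The last tool is a quantization rule. For $E>-w(0)$, put
$$k=\sqrt{E+w},\qquad p_0=-\frac{k'}{2k}-\frac{iq_1}{2k},$$
and define the following analytic functions of $E$:
$$\Phi_0=\int_0^Lk\,dy,\qquad\Phi_1=-\int_0^L\frac{q_1}{2k}dy+\Big[\arctan\frac\beta k\Big]_0^L,$$
$$\Phi_2=\int_0^L\frac{\operatorname{Re}(p_0'+p_0^2)-q_0}{2k}dy+\Big[\operatorname{Im}\frac{p_0-b}{ik-\beta}\Big]_0^L.$$

**Lemma 4.3.** *Fix $E>0$. If $\Lambda_n(u)=Eu^2$ and $u\to+\infty$, then*
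$$\pi n=u\Phi_0(E)+\Phi_1(E)+u^{-1}\Phi_2(E)+O(u^{-2}). \tag{4.2}$$
*Furthermore,*
$$\lim_{E\downarrow-w(0)}(E+w(0))^{3/2}\Phi_2(E)=\varkappa\,w'(0),\qquad \varkappa=\begin{cases}5/48,&\beta(0)\ne0,\\-7/48,&\beta(0)=0.\end{cases} \tag{4.3}$$

**Proof.** Let $p=iuk+p_0+p_1/u$, where $p_1=(q_0-p_0'-p_0^2)/(2ik)$. Substitution gives $p'+p^2=q-Eu^2+O(u^{-1})$, uniformly in $y$.

Let $g$ be the real eigenfunction with $g(0)=-1$, and set $F=(g'-pg)\exp\int_0^yp$. Then
$$F'=(q-Eu^2-p'-p^2)\,g\exp\int_0^yp.$$
Since $\operatorname{Im}p\ge u/C$, the function $g'-pg$ never vanishes and $|g'-pg|\ge u|g|/C$. Thus $F'/F=O(u^{-2})$ and
$$\big[\arg(g'-pg)\big]_0^L+\int_0^L\operatorname{Im}p\,dy=O(u^{-2}).$$

The continuous argument of $g'-pg$ meets $\pi\mathbb Z$ exactly at the $n$ zeros of $g$. Its derivative there is $-\operatorname{Im}p<0$. At both endpoints, $g'-pg=-g\,(p-a_u)$. Taking $\arg(p-a_u)\in(0,\pi)$, we obtain
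$$\pi n=\int_0^L\operatorname{Im}p\,dy+\big[\arg(p-a_u)\big]_0^L+O(u^{-2}).$$
Inserting $p-a_u=u(ik-\beta)+p_0-b+O(u^{-1})$ gives (4.2).

For (4.3), write $k_0=k(0)\to0$, and note that $k^2\ge k_0^2+y/C$ and $\operatorname{Re}p_0=-w'/(4k^2)$. The integrand in $\Phi_2$ is $5w'^2/(32k^5)+O(k^{-3})$. Its integral is $\frac5{48}w'(0)k_0^{-3}+O(k_0^{-1})$. The term at $L$ is bounded. The term at $0$ contributes $O(k_0^{-2})$ if $\beta(0)\neq0$, and $-\frac14w'(0)k_0^{-3}+O(k_0^{-1})$ if $\beta(0)=0$. ∎

### 4.3. A general uniqueness result

**Theorem 4.1. (The growth rate determines a banded model)** *Let $m,\tilde m\in\mathcal B$. If $h_m=h_{\tilde m}$ on a set with an accumulation point in $\mathbb R$, then the two models have the same band, the same functions $\mu,\xi,\rho$ and the same Lévy measure.*

**Proof.** By analyticity, Proposition 4.1 applies. It remains to identify $L,w,b$ and $\beta$.

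*Step 1: comparison of the quantization rules.* Fix $E>0$ and $n\in A$, $n\ge1$. We have $\Lambda_n(0)>0$. Comparison with the Dirichlet problem gives $\Lambda_n(u)\le\pi^2(n+1)^2/L^2+\max_yq$, which is negative for large $u$. So there is $u_n>0$ with
$$\Lambda_n(u_n)=\tilde\Lambda_{\tilde n}(u_n)=Eu_n^2.$$
By Lemma 4.1, $u_n\to\infty$ as $n\to\infty$ in $A$. Thus (4.2) holds for both models at $u_n$.

The indices $n,\tilde n$ do not depend on $E$. Hence $c=\lim\tilde n/n=\tilde\Phi_0/\Phi_0$ is a positive constant, and
$$\pi(\tilde n-cn)=(\tilde\Phi_1-c\Phi_1)+u_n^{-1}(\tilde\Phi_2-c\Phi_2)+O(u_n^{-2}). \tag{4.4}$$
For the same reason $\tilde\Phi_1-c\Phi_1$ is constant in $E$. It tends to zero as $E\to\infty$, so it vanishes. Multiplying (4.4) by $\pi n\sim u_n\Phi_0$ now shows that $\Phi_0(\tilde\Phi_2-c\Phi_2)$ is a constant $B$. In summary,
$$\tilde\Phi_0=c\Phi_0,\qquad\tilde\Phi_1=c\Phi_1,\qquad\tilde\Phi_2=c\Phi_2+B/\Phi_0. \tag{4.5}$$

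*Step 2: the interval and $w$.* Expanding the first identity at $E=\infty$ gives $\int\tilde w^j=c\int w^j$ for all $j\ge0$. The images of Lebesgue measure under $\tilde w$ and $w$ are therefore proportional. Both functions increase, so $\tilde L=cL$ and $\tilde w(cy)=w(y)$.

The identities (4.5) extend analytically to $E>-w(0)$, where $\Phi_0$ is bounded away from zero. As $\tilde w'(0)=w'(0)/c$, (4.3) gives $\tilde\varkappa/c=c\varkappa$. The two possible values of $\varkappa$ have opposite signs. Hence $\tilde\varkappa=\varkappa$ and $c=1$.

Thus $\tilde L=L$ and $\tilde w=w$, and $\beta(0)=0$ if and only if $\tilde\beta(0)=0$. By (4.4) the integers $\tilde n-n$ tend to zero, so they eventually vanish and $B=0$.

*Step 3: the coefficient $q_1$.* Continue $\tilde\Phi_1=\Phi_1$ to $\operatorname{Im}E>0$, with the principal square root. Since $w'$ is bounded below, $\int\varphi/k\,dy$ is bounded on this half-plane for each bounded $\varphi$. At an endpoint, on bounded sets of $E$,
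$$\operatorname{Im}\arctan\frac\beta k=-\frac12\log\Big|\frac{k+i\beta}{k-i\beta}\Big|=\frac12\operatorname{sgn}(\beta)\log|E+\sigma^2|+O(1).$$
So the function
$$\operatorname{sgn}\beta(L)\,\log|E+\sigma^2(L)|-\operatorname{sgn}\beta(0)\,\log|E+\sigma^2(0)|$$
has the same singular points and coefficients in both models.

In each model $\sigma^2(0)<\sigma^2(L)$, and the term at $0$ is present in both models or in neither. The singularities therefore match endpoint by endpoint. Since $\beta^2=\sigma^2-w$, we get $\tilde\beta=\beta$ at $0$ and $L$.

It follows that $\int(\tilde q_1-q_1)/k\,dy=0$ for all $E>0$. Expansion at infinity shows that $\tilde q_1-q_1$ is orthogonal to all polynomials in $w$. These are dense in $C[0,L]$, so $\tilde q_1=q_1$.

*Step 4: the coefficient $q_0$.* Now $\tilde p_0=p_0$, and $\tilde\Phi_2=\Phi_2$ reduces to
$$\int_0^L\frac{\tilde q_0-q_0}{2k}dy=\Big[\frac{(\tilde b-b)\,k}{E+\sigma^2}\Big]_0^L.$$
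The left side is bounded for $\operatorname{Im}E>0$. At each endpoint, $k/(E+\sigma^2)$ is unbounded near $E=-\sigma^2$ and locally bounded elsewhere. These two points differ, so $\tilde b=b$ at $0$ and $L$. As in Step 3, $\tilde q_0=q_0$.

By (2.5), $b$ and $\tilde b$ solve $b'=q_0-b^2$ with the same initial value, so they coincide. Likewise $\beta$ and $\tilde\beta$ solve $\beta'=q_1-w-2b\beta-\beta^2$ with the same initial value. Hence $\tilde m=m$. ∎

### 4.4. The rigidity theorem

Theorem 4.1 has no analogue in $\mathcal H$, since (2.3) does not see $\kappa$. Moment explosions will prevent $\kappa$ from rising. Continuation to negative maturities will prevent it from falling. The latter step adapts Landau's argument on the singularities of Laplace transforms [23, Chapter II].

**Theorem 4.2. (Rigidity of recalibration)** *Let $\Gamma\subset\mathcal H\cup\mathcal B$ satisfy (A).*

(i) *If (3.1) holds, then $\tilde m=m$ almost surely.*

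(ii) *Every consistent sequence in Definition 1.1 satisfies $m_0=m_1=\dots=m_n$, $\mathbb P$-almost surely.*

**Proof.** By Proposition 3.1, $h_{\tilde m}=h_m$ near $0$. This function continues analytically along the whole real line for a model in $\mathcal B$, but not for a model in $\mathcal H$. So $m$ and $\tilde m$ lie in the same class. In $\mathcal B$, Theorem 4.1 proves (i). Suppose they lie in $\mathcal H$.

*Step 1: all parameters except $\kappa$.* By (2.3), the function $\theta\eta^{-2}\sqrt\Pi-\tilde\theta\tilde\eta^{-2}\sqrt{\tilde\Pi}$ extends to an entire function. The quadratics therefore have the same roots. Both equal $1$ at $0$, so $\tilde\Pi=\Pi$, and then $\tilde\theta/\tilde\eta^2=\theta/\eta^2$. What remains of (2.3) is
$$\Psi(u)-\tilde\Psi(u)=\theta\eta^{-2}(\rho\eta-\tilde\rho\tilde\eta)u.$$
Taking $u=1$ gives $\tilde\rho\tilde\eta=\rho\eta$, and so $\tilde\nu=\nu$. Since $\Pi'(0)=\eta^2-2\rho\eta$, the parameters $\eta,\rho,\theta$ agree. It remains to show that the random ratio $c=\tilde\kappa/\kappa$ equals $1$.

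*Step 2: $c\le1$.* For $u<u_-$, put
$$T^*(u)=\frac1\kappa\int_0^\infty\frac{dx}{\frac12\eta^2x^2-(1-\rho\eta u)x+\frac12(u^2-u)}<\infty.$$
The moment $M_{m,v}(\tau,u)$ is finite for $\tau<T^*(u)$ and infinite for $\tau>T^*(u)$ [3]. The threshold for $\tilde m$ is $T^*(u)/c$. So (3.2) gives $c\,(T^*(u)-\delta)\le T^*(u)$ almost surely.

On $[u_-,0]$ we have $(1-\rho\eta u)^2=\Pi(u)+\eta^2u(u-1)>0$, so $1-\rho\eta u_->0$. At $u=u_-$ the denominator above therefore has a positive double root. Hence $T^*(u)\to\infty$ as $u\uparrow u_-$, and $c\le1$.

*Step 3: negative maturities.* Fix $u\in(0,1)$. With $\alpha,d,r,\psi_-$ taken from $m$, define
$$\ell_1(\tau)=\alpha\log\frac{1+r}{e^{d\tau}+r},\qquad\ell_2(\tau)=\psi_-\frac{e^{d\tau}-1}{e^{d\tau}+r},\qquad G(\tau,v)=e^{\ell_1(\tau)+v\ell_2(\tau)}.$$
Both $\ell_i$ are holomorphic in $|\operatorname{Im}\tau|<\pi/d$ and have strictly negative derivatives on $\mathbb R$.

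The model $\tilde m$ has parameters $\alpha/c,\ cd,\ r,\ \psi_-/c$. Dividing (3.2) by $e^{\tau(h_m(u)+\alpha d)}$ and using (2.2) gives
$$f(\tau):=e^{\delta(h_m(u)+\alpha d)}G(\delta+\tau,v)=\mathbb E\big[R^uG(c\tau,\tilde V)^{1/c}\big],\qquad\tau>0. \tag{4.6}$$

We claim that (4.6) holds on all of $\mathbb R$. Otherwise, let $(\tau_*,\infty)$ be the largest open half-line on which it holds. Consider the Taylor series in $x$ of $\ell_i(c(\tau_1-x))/c$, for $\tau_1\in[\tau_*,\tau_*+1]$ and $c\in[C_0^{-2},1]$. By compactness there are constants $a,B>0$ such that the linear coefficient is at least $a$, and the $j$-th has modulus at most $B^j$ for $j\ge1$.

Let $\chi(s)=1-\sqrt{1-s}$. Its Taylor coefficients are nonnegative with sum $1$, and $\chi^2=2\chi-s$. By induction, the coefficients of $\chi^j$ are at most those of $2^{j-1}\chi$. Choose $0<\epsilon<\pi/d$ so small that
$$\sum_{j\ge2}2^{j-1}(B\epsilon)^j\le a\epsilon.$$
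Then all nonconstant coefficients of $s\mapsto\ell_i(c(\tau_1-\epsilon\chi(s)))/c$ are nonnegative. So $G(c(\tau_1-\epsilon\chi(s)),\tilde V)^{1/c}$ is a power series with nonnegative coefficients on $|s|<1$.

By Tonelli's theorem, the right side of (4.6) at $\tau=\tau_1-\epsilon\chi(s)$ equals $\sum_jb_js^j$ for $0\le s<1$, with $b_j\in[0,\infty]$. If $\tau_1>\tau_*$, this sum equals $f(\tau_1-\epsilon\chi(s))$ for small $s\ge0$. The latter function is holomorphic in the unit disc. Thus the $b_j$ are its Taylor coefficients, and equality holds for all $s\in[0,1)$.

Hence (4.6) holds on $(\tau_1-\epsilon,\tau_1]$. Taking $\tau_1<\tau_*+\epsilon$ contradicts the choice of $\tau_*$, and the claim follows.

*Step 4: $c\ge1$.* As $\tau\to-\infty$, each $\ell_i$ increases to a finite limit, and $\ell_i(-\infty)-\ell_i(\tau)\sim a_ie^{d\tau}$ with $a_i>0$. By monotone convergence, (4.6) also holds at $-\infty$, where both sides are finite. Therefore
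$$e^{-d\tau}\big(f(-\infty)-f(\tau)\big)=\mathbb E\Big[R^ue^{-d\tau}\big(G(-\infty,\tilde V)^{1/c}-G(c\tau,\tilde V)^{1/c}\big)\Big].$$
The left side stays bounded as $\tau\to-\infty$. The integrand is nonnegative and asymptotic to a positive multiple of $e^{(c-1)d\tau}$, which tends to infinity on $\{c<1\}$. By Fatou's lemma this event is null. This proves (i).

For (ii), take the regular conditional $\mathbb Q$-law of $(S_{t_{i+1}}/S_{t_i},m_{i+1},V_{i+1})$ given the information at $t_i$. Almost surely, the martingale identities hold under this law for the stock and for a countable dense subset of $\mathcal W$. By continuity they hold throughout $\mathcal W$. Dividing spots and strikes by $S_{t_i}$ gives (3.1). Hence $m_{i+1}=m_i$ almost surely under $\mathbb Q$, and so under $\mathbb P$. ∎

## 5. A practical point of view

### 5.1. Trading against a recalibrated model

Consistency concerns a continuum of options. For the Bates model, its failure can be exploited with finitely many.

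Let $\Gamma$ be a compact set of Bates parameters $\gamma=(\kappa,\theta,\eta,\rho,\lambda,\mu_s,\sigma_s)$. Here $\nu=\lambda\mathcal N(\mu_s,\sigma_s^2)$, with $\lambda\ge0$ and $\sigma_s>0$. Suppose that $S_{t_0}=1$ and that the calls in $\mathcal W$ are quoted at $t_0$ with parameter $\gamma_0\in\Gamma$.

**Theorem 5.1. (Profit from recalibration)** *Let $F\subset\Gamma$ be a closed set containing no parameter that defines the same model as $\gamma_0$. For each $\epsilon>0$ there is a portfolio of cash, stock and finitely many calls from $\mathcal W$ that costs $\epsilon$ at $t_0$ and has the following property. For every spot $s>0$, variance $v\ge0$ and parameter $\gamma\in\Gamma$ used at $t_1$, its value at $t_1$ is at least $1_F(\gamma)$.*

**Proof.** Choose a dense sequence in $\mathcal W$. Let $X_n(s,\gamma,v)\in\mathbb R^{n+1}$ list the gains between the two dates on the stock and on the first $n$ covered calls. Let $\mathcal K_n$ be the closed convex hull of the points $(X_n(s,\gamma,v),z)$ with $z\le1_F(\gamma)$.

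If $(0,\epsilon)\notin\mathcal K_n$ for some $n$, strict separation gives a vector $\vartheta$ and numbers $a\ge0$, $a'>0$ such that
$$\vartheta\cdot X_n\ge a(1_F-\epsilon)+a'$$
in all scenarios. Divide by $a$ if $a>0$, and by $a'$ otherwise. In both cases we obtain a portfolio with $\epsilon+\vartheta\cdot X_n\ge1_F$.

Otherwise there are finitely supported probabilities $\mathbb Q_n$ with $|\mathbb E^{\mathbb Q_n}X_n|\le1/n$ and $\mathbb Q_n(\gamma\in F)\ge\epsilon-1/n$. The mean of $s$ is bounded, so they have a weak limit point $\mathbb Q$ on $[0,\infty)\times\Gamma\times[0,\infty]$. It satisfies $\mathbb E^{\mathbb Q}s\le1$ and $\mathbb Q(\gamma\in F)\ge\epsilon$.

Covered call prices are bounded and continuous on this space, with value $0$ when $s=0$ or $v=\infty$. Continuity at those points follows from (2.2) and $\mathsf U\le s^uK^{1-u}M(\tau,u)$ for $0<u<1$. Replace the scenarios with $v=\infty$ by $s=v=0$. Then $\mathbb Q$ satisfies (3.1) on a dense subset of the window, hence on all of it. Theorem 4.2(i) gives $\mathbb Q(\gamma\in F)=0$, a contradiction. ∎

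### 5.2. A consistent recalibration outside the two classes

The Heston growth rate is the exponent of a normal inverse Gaussian (NIG) Lévy process, a link known from the fast-reversion limit [20]. Random initial variances are studied in [17]. Coupling such a variance suitably with the spot makes the link exact at every maturity.

**Proposition 5.1.** *Let $m\in\mathcal H$ have $\rho=0$ and $\nu=0$. Let $X$ be the NIG process with $\mathbb Ee^{uX_t}=e^{th_m(u)}$. For each $\delta>0$ there is a market on the dates $0,\delta$ in which the stock and all calls with maturity beyond $\delta$ are martingales, and which has the following quotes. At date $0$ they come from the model $e^X$. At date $\delta$ they come from $m$ with probability*
$$p=2^{-\alpha}\frac{\kappa\delta}{2+\kappa\delta},$$
*and from $e^X$ otherwise.*

**Proof.** Let $U$ be independent of $X$ and gamma distributed, with shape $\alpha$ and rate $2/(\kappa\eta^2)=\psi_++\psi_-$. Put $Y=X_{\delta+U/(\kappa\theta)}$. For $0<u<1$, (2.2) and $h_m=\kappa\theta\psi_-$ give
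$$\mathbb E\big[e^{uY}M_{m,U}(\tau,u)\big]=e^{(\delta+\tau)h_m}\Big(1-\frac{\psi(\tau)}{\psi_+}\Big)^\alpha\Big(\frac{\psi_++\psi_-}{\psi_+-\psi(\tau)}\Big)^\alpha=e^{\tau h_m}\,\mathbb Ee^{uY}. \tag{5.1}$$

The law of $X_t$ is the mixture of $\mathcal N(-s/2,s)$ against the inverse Gaussian density
$$\frac{a}{\sqrt{2\pi s^3}}\exp\Big(\frac a\eta-\frac{s}{2\eta^2}-\frac{a^2}{2s}\Big),\qquad a=\frac{\theta t}\eta.$$
For $t\ge\delta$, this is at most $(t/\delta)e^{\theta(t-\delta)/\eta^2}$ times the density for $t=\delta$. Also
$$\mathbb E\Big[\Big(1+\frac U{\kappa\theta\delta}\Big)e^{U/(\kappa\eta^2)}\Big]=2^\alpha\Big(1+\frac2{\kappa\delta}\Big)=\frac1p.$$
Hence $p\operatorname{Law}(Y)\le\operatorname{Law}(X_\delta)$.

With probability $p$, set $(R,\tilde V)=(e^Y,U)$ and quote with $m$. Otherwise draw $\log R$ from $(\operatorname{Law}(X_\delta)-p\operatorname{Law}(Y))/(1-p)$ and keep the NIG model. Then $R$ has the law of $e^{X_\delta}$, so $\mathbb ER=1$. By (5.1), the averaged moment function at maturity $\delta+\tau$ is $e^{(\delta+\tau)h_m(u)}$ for $0<u<1$. The averaged call prices are therefore those quoted at date $0$. ∎

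Thus recalibration between time-homogeneous affine models is not always an arbitrage. The NIG model escapes Theorem 4.2 because it has no diffusion part and only some exponential moments.

### 5.3. Risk premiums across time

In a joint calibration, the volatility risk premium is the difference between the historical and risk-neutral drifts of the variance. Under the hypotheses of Theorem 4.2, it can vary through the current variance or through the historical drift. It cannot vary through the fitted risk-neutral coefficients. If exact fits at two dates give different coefficients, no equivalent martingale measure exists, whatever the preferences of investors. In an arbitrage-free market, a change in these coefficients therefore shows that at least one of the fits is inexact on the window.

## 6. Conclusion

For Heston, Bates and banded one-factor models satisfying (A), exact calibration on a window of options at two dates leaves no room for recalibration. In the banded class, under (2.1), the reason is that the conserved growth rate $h$ already contains the whole model. In the Heston class, moment explosions and continuation to negative maturities fix the one parameter that $h$ misses.

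Three questions are left open. The proofs do not cover several factors or jumps in the variance, such as the SVIJ and SVCJ models of [2], and Proposition 5.1 suggests that larger classes may contain further exceptions. We do not know whether (A), or the monotonicity in (2.1), can be removed. Finally, Theorem 5.1 gives no bound on the size of the portfolio, and such a bound would measure how much recalibration a given fitting error permits.

## References

[1] Y. Aït-Sahalia, C. Li and C. X. Li, Implied stochastic volatility models, *Rev. Financ. Stud.* 34 (2021) 394–450.

[2] B. Amzal, Y. Ebguy and S. Roland, Joint calibration of option pricing models via particle methods, preprint (2005).

[3] L. Andersen and V. Piterbarg, Moment explosions in stochastic volatility models, *Finance Stoch.* 11 (2007) 29–50.

[4] D. Bates, Jumps and stochastic volatility: exchange rate processes implicit in Deutsche Mark options, *Rev. Financ. Stud.* 9 (1996) 69–107.

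[5] C. M. Bender and T. T. Wu, Anharmonic oscillator, *Phys. Rev.* 184 (1969) 1231–1260.

[6] T. Björk and B. J. Christensen, Interest rate dynamics and consistent forward rate curves, *Math. Finance* 9 (1999) 323–348.

[7] H. Buehler, Consistent variance curve models, *Finance Stoch.* 10 (2006) 178–203.

[8] Y. Colin de Verdière, A semi-classical inverse problem II: reconstruction of the potential, in *Geometric Aspects of Analysis and Mechanics* (Birkhäuser, 2011).

[9] P. Dybvig, J. Ingersoll and S. Ross, Long forward and zero-coupon rates can never fall, *J. Business* 69 (1996) 1–25.

[10] D. Filipović, Exponential-polynomial families and the term structure of interest rates, *Bernoulli* 6 (2000) 1081–1107.

[11] M. Forde and A. Jacquier, The large-maturity smile for the Heston model, *Finance Stoch.* 15 (2011) 755–780.

[12] G. Freiling and V. Yurko, *Inverse Sturm–Liouville Problems and Their Applications* (Nova Science, 2001).

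[13] M. Gambara and J. Teichmann, Consistent recalibration models and deep calibration, arXiv:2006.09455.

[14] R. L. Hall, Geometric spectral inversion, arXiv:1206.4288.

[15] R. L. Hall and W. Lucha, Geometric spectral inversion for singular potentials, arXiv:1111.1159.

[16] S. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, *Rev. Financ. Stud.* 6 (1993) 327–343.

[17] A. Jacquier and F. Shi, The randomized Heston model, *SIAM J. Financial Math.* 10 (2019) 89–129.

[18] P. E. Kow and P.-Z. Kow, On the identification of the variation of the volatility process from European option prices, arXiv:2612.04789.

[19] A. Lewis, A simple option formula for general jump-diffusion and other exponential Lévy processes, working paper (2001).

[20] S. Mechkov, Fast-reversion limit of the Heston model, working paper (2015).

[21] A. Richter and J. Teichmann, Discrete time term structure theory and consistent recalibration models, arXiv:1409.1830.

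[22] L. C. G. Rogers and M. R. Tehranchi, Can the implied volatility surface move by parallel shifts?, *Finance Stoch.* 14 (2010) 235–248.

[23] D. V. Widder, *The Laplace Transform* (Princeton University Press, 1941).
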